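# The cost of one-point accuracy certificates in mirror descent stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** A candidate solution of a convex stochastic program can be validated by linearizing the objective at that point alone. We study how many calls to a stochastic oracle it takes to find a point where this linearization bounds the optimal value within $\varepsilon$. Suppose that the gradient is $L$-Lipschitz, the oracle has variance $\sigma^2$, the feasible set has diameter $D$, and half the squared norm is strongly convex with modulus $1/\kappa$. For $\varepsilon\le LD^2$ we show that
$$O\Big(\sqrt{\kappa LD^2/\varepsilon}+\kappa\sigma^2D^2\varepsilon^{-2}\ln^2(2LD^2/\varepsilon)\Big)$$
calls suffice. For small $\varepsilon$ and large dimension, we prove that every randomized method needs the second term, up to powers of an iterated logarithm. The lower bound holds on the Euclidean ball and, in a suitable range of dimensions, on the intersection of a simplex with a box. In particular, the power of the logarithm in the dimension-free complexity of finding a small gradient of a smooth convex stochastic objective is two.

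**Keywords** Stochastic approximation · Mirror descent · Accuracy certificates · Frank–Wolfe gap · Stationary points · Lower complexity bounds

**Mathematics Subject Classification** 62L20 · 90C15 · 90C25 · 90C60

## 1 Introduction

We are concerned with the stochastic program
$$\mathrm{Opt}=\min_{x\in X}\{f(x):=\mathbb E[F(x,\xi)]\},\tag{1.1}$$
where $X\subset\mathbb R^n$ is convex and compact, and $f$ is convex and continuous on $X$. Given $x\in X$, an oracle draws an independent copy of $\xi$. It returns $F(x,\xi)$ and a vector $G(x,\xi)$ whose mean $g(x)$ is a subgradient of $f$ at $x$. Mirror descent Stochastic Approximation (SA) solves (1.1) within $O(N^{-1/2})$ in $N$ calls [18,19].

Lan, Nemirovski and Shapiro [13] equipped this method with lower bounds on Opt; related bounds are given in [10,11]. Their *online* bound averages the linearizations collected along the trajectory and has accuracy $O(N^{-1/2})$. Their *offline* bound also uses a fresh sample at the computed solution $x$. This sample estimates
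$$\mathrm{lb}(x):=f(x)-\mathrm{gap}(x)\le \mathrm{Opt},\qquad \mathrm{gap}(x):=\max_{z\in X}g(x)^T(x-z).\tag{1.2}$$
We call (1.2) the *one-point certificate*. Anyone who holds $x$ can check it with one batch of oracle calls and one linear minimization, without seeing how $x$ was obtained.

In the experiments of [13] this certificate was usually tighter than the online bound, but the explanation offered there is heuristic. A small value of $f(x)-\mathrm{Opt}$ says little about $\mathrm{gap}(x)$. Even for smooth $f$, accuracy $N^{-1/2}$ in the objective guarantees a gap of order $N^{-1/4}$ only. This raises the question of what it costs to find a solution that certifies itself.

For $X=\mathbb R^n$ the corresponding task is to find a small gradient. In the Euclidean case, Allen-Zhu [1], Davis and Drusvyatskiy [5], and Foster et al. [9] developed recursive regularization methods for this task and its nonsmooth analogue. The statistical term of their bounds is $\varepsilon^{-2}$ times the *third* power of a logarithm. Foster et al. also proved a lower bound with the *first* power. These are the best bounds known to us. Deterministic counterparts are studied in [6,14], and stationarity for stochastic convex problems is also the subject of [2].

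Our results are as follows.

- For every norm with a strongly convex square, and with constraints, the *second* power of the logarithm suffices (Theorem 2). The deterministic term of our bound has no logarithm. Both facts come from a localization estimate that does not require smoothness (Theorem 1).
- On a Euclidean ball of large dimension, the second power is necessary up to a factor $(\ln\ln(L/\varepsilon))^2$. The same holds for finding a small gradient on $\mathbb R^n$ (Theorem 3(i)).
- On the intersection of a simplex with a box, the type of feasible set used in [13, Sect. 4.1], our upper bound has the additional factor $\ln n$. When $\ln(L/\varepsilon)$ lies between a multiple of $\ln\ln n$ and $\frac15\ln n$, the product of the two factors is necessary up to $(\ln\ln n)^4$ (Theorem 3(ii)).

Both lower bounds require $\varepsilon$ to be small compared with the noise level. We do not know whether their iterated logarithms can be removed.

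Section 2 describes the method, Sect. 3 gives its certificates, and Sect. 4 contains the lower bounds. The longer proofs are in the Appendix. Throughout, $\|\cdot\|_*$ is the norm conjugate to $\|\cdot\|$, and $O(1)$ denotes a positive absolute constant.

## 2 The localized stochastic approximation method

We fix a norm such that $\frac12\|\cdot\|^2$ is strongly convex with modulus $1/\kappa$ with respect to $\|\cdot\|$. Let $D$ bound the diameter of $X$. The Euclidean norm has $\kappa=1$. For $n\ge3$ and $p=1+1/\ln n$, the norm $\|\cdot\|_p$ has $\kappa=\ln n$ [4] and is within a factor $\mathrm e$ of $\|\cdot\|_1$. Our upper bounds therefore apply to the $\ell_1$ setup with $\kappa=O(1)\ln n$.

**(A1)** There are $\sigma>0$ and $L_0,M\ge0$ such that, for all $x,z\in X$,
$$\mathbb E\|G(x,\xi)-g(x)\|_*^2\le\sigma^2,\tag{2.1}$$
$$f(z)\le f(x)+g(x)^T(z-x)+\tfrac12L_0\|z-x\|^2+M\|z-x\|.\tag{2.2}$$

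We write $\bar\sigma=M+\sigma$. If $g=\nabla f$ is $L$-Lipschitz, one can take $L_0=L$ and $M=0$. Under the condition used in [13],
$$\mathbb E\|G(x,\xi)\|_*^2\le M_*^2,\qquad x\in X,\tag{2.3}$$
one can take $L_0=0$ and $M=\sigma=2M_*$. For large deviations we use a stronger assumption.

**(A2)** Assumption (A1) holds, and $\mathbb E\exp\{\|G(x,\xi)-g(x)\|_*^2/\sigma^2\}\le \mathrm e$ for all $x\in X$.

The method approximately solves a sequence of proximal problems with growing weights, as do the schemes in [1,8]. For $y\in X$ and $\lambda>0$, put
$$\varphi(x)=f(x)+\tfrac\lambda2\|x-y\|^2,\qquad p=\mathop{\rm argmin}_{x\in X}\varphi(x),\qquad a(y,\lambda)=\lambda\|p-y\|.\tag{2.4}$$
The improvement over earlier bounds comes from the next observation. In any norm, errors accumulate in the *square* of $a$.

**Proposition 1** *Let $a=a(y,\lambda)$, let $y'\in X$, and put $\zeta=\varphi(y')-\varphi(p)$. Then*
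$$f(x)\ge f(y')-a\|x-y'\|-\zeta,\qquad x\in X,\tag{2.5}$$
*and for every $\lambda'>0$,*
$$a(y',\lambda')^2\le a^2+2\lambda'\zeta.\tag{2.6}$$

*Proof* Compare $p$ with $p+\tau(x-p)$, use the convexity of $f$ and of the norm, and let $\tau\downarrow0$. This gives
$$f(p)+a^2/\lambda\le f(x)+a\|x-y\|,\qquad x\in X.\tag{2.7}$$
Since $as\le\lambda s^2/2+a^2/(2\lambda)$, we also have
$$f(y')+a\|y'-y\|\le\varphi(y')+a^2/(2\lambda)=f(p)+a^2/\lambda+\zeta.$$
Together with (2.7) and the triangle inequality, this proves (2.5).

Let $p'$ and $a'$ correspond to $(y',\lambda')$. Apply (2.7) for this pair at $x=y'$, and then (2.5) at $x=p'$:
$$f(p')+a'^2/\lambda'\le f(y')\le f(p')+aa'/\lambda'+\zeta.$$
Hence $a'^2\le\frac12(a^2+a'^2)+\lambda'\zeta$, which is (2.6). □

We minimize $\varphi$ by accelerated mirror descent in dual averaging form, cf. [10,21]. Let $A_t=t(t+1)/2$, $B=1+2\kappa L_0/\lambda$ and $u_0=v_0=y$. For $t=1,\dots,m$, compute
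$$\begin{aligned}
x_t&=(A_{t-1}v_{t-1}+tu_{t-1})/A_t,\qquad G_t=G(x_t,\xi_t),\\
u_t&=\mathop{\rm argmin}_{x\in X}\Big\{\sum_{i\le t}iG_i^Tx+(A_t+B)\tfrac\lambda2\|x-y\|^2\Big\},\\
v_t&=(A_{t-1}v_{t-1}+tu_t)/A_t.
\end{aligned}\tag{2.8}$$

**Proposition 2** *Let $a=a(y,\lambda)$ and $\zeta=\varphi(v_m)-\varphi(p)$. Under* (A1),
$$\lambda\,\mathbb E\zeta\le Ba^2/m^2+3\kappa\bar\sigma^2/m.\tag{2.9}$$
*Under* (A2), *there is a random variable $\Gamma\ge0$ with $\mathbb E\,\mathrm e^\Gamma\le\mathrm e$ such that*
$$\lambda\zeta\le2Ba^2/m^2+28\kappa\bar\sigma^2\Gamma/m.\tag{2.10}$$

Estimates of this type are standard; a proof is included in the Appendix.

The *localized SA method* has parameters $\eta>0$, $\Omega\ge0$ and an integer $K\ge1$. It starts at any $y_0\in X$. At stage $k=1,\dots,K$, it runs (2.8) with center $y_{k-1}$ and
$$\lambda_k=\frac{2^{k-1}\eta}D,\qquad B_k=1+\frac{2\kappa L_0}{\lambda_k},\qquad m_k=\Big\lceil\max\Big\{4k\sqrt{B_k},\ \frac{\kappa(K+\Omega)\bar\sigma^2}{\eta^2}\Big\}\Big\rceil,\tag{2.11}$$
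and sets $y_k=v_{m_k}$. The output is $\hat x=y_K$. Since $\sum_kk2^{-k/2}<\infty$, the total number of oracle calls satisfies
$$N\le O(1)\Big[\sqrt{\kappa L_0D/\eta}+K^2+\kappa K(K+\Omega)\bar\sigma^2/\eta^2\Big].\tag{2.12}$$

## 3 Accuracy certificates at a single point

### 3.1 Localization

**Theorem 1** *Suppose that* (A1) *holds. There is a random variable $Z\ge1$ such that*
$$f(x)\ge f(\hat x)-\eta Z\big(\|x-\hat x\|+2^{-K}D\big),\qquad x\in X,\tag{3.1}$$
*and the following hold.*

(i) $\mathbb EZ\le20$.

(ii) *Under* (A2), $\mathrm{Prob}\{Z>260\}\le\mathrm e^{-\Omega}$.

*Proof* Let $a_k=a(y_{k-1},\lambda_k)$, let $\zeta_k$ be the error of stage $k$, and put
$$Z_k=1+4\eta^{-2}\sum_{j\le k}\lambda_j\zeta_j,\qquad Z=Z_K.$$
We have $a_1\le\lambda_1D=\eta$, so (2.6) gives $a_k^2\le\eta^2Z_{k-1}$ for all $k$. Thus $a_K\le\eta Z$ and $\zeta_K\le\eta^2Z/(4\lambda_K)\le2^{-K}\eta DZ$. Now (3.1) follows from (2.5).

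By (2.9), applied conditionally on the earlier stages,
$$\mathbb EZ_k\le\big(1+\tfrac1{4k^2}\big)\mathbb EZ_{k-1}+12/K.$$
Hence $\mathbb EZ\le13\,\mathrm e^{\pi^2/24}\le20$.

Under (A2), inequality (2.10) gives
$$Z_k\le\big(1+\tfrac1{2k^2}\big)Z_{k-1}+112\,\Gamma_k/(K+\Omega),$$
where $\mathbb E\exp\{\sum_k\Gamma_k\}\le\mathrm e^K$. With probability at least $1-\mathrm e^{-\Omega}$ we have $\sum_k\Gamma_k\le K+\Omega$. In that case $Z\le113\,\mathrm e^{\pi^2/12}\le260$. □

*Remark 1* Inequality (3.1) is an approximate form of the conclusion of Ekeland's variational principle [7], and it needs no smoothness. Under (2.3), with $\eta\le M_*$, a large budget $N$ allows $K$ of order $\eta\sqrt{N/\kappa}/M_*$. For a fixed slope $\eta$, the additive error in (3.1) thus decreases exponentially in $\sqrt N$.

### 3.2 Offline certificate

After computing $\hat x$, make $N'$ further oracle calls at $\hat x$. Let $\bar F$ and $\bar G$ be the averages of the answers, and put
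$$\overline{ub}=\bar F,\qquad\underline{lb}=\bar F+\min_{x\in X}\bar G^T(x-\hat x).$$

**Theorem 2** *Suppose that* (2.1) *holds and that $g=\nabla f$ satisfies $\|g(x)-g(z)\|_*\le L\|x-z\|$ on $X$. Let $0<\varepsilon\le LD^2$. Run the method with $L_0=L$, $M=0$, $\eta=\varepsilon/(50D)$ and $K=\lceil\log_2(LD/\eta)\rceil$. Then*
$$N\le O(1)\Big[\sqrt{\kappa LD^2/\varepsilon}+\kappa K(K+\Omega)\sigma^2D^2/\varepsilon^2\Big],\tag{3.2}$$
*and the following hold.*

(i) *We have $\mathbb E\,\mathrm{gap}(\hat x)\le\varepsilon$ and*
$$\mathbb E\,\underline{lb}\le\mathrm{Opt}\le\mathbb E\,\overline{ub},\qquad \mathbb E[\overline{ub}-\underline{lb}]\le\varepsilon+\sigma D\sqrt{\kappa/N'}.\tag{3.3}$$

(ii) *Under* (A2), $\mathrm{Prob}\{\mathrm{gap}(\hat x)>13\varepsilon\}\le\mathrm e^{-\Omega}$.

*Proof* Let $x\in X$ and $\tau=2^{-K}$. Smoothness and (3.1) give
$$\tau g(\hat x)^T(\hat x-x)-\tfrac12L\tau^2D^2\le f(\hat x)-f(\hat x+\tau(x-\hat x))\le2\eta Z\tau D.$$
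Since $L\tau D\le\eta$, we obtain $\mathrm{gap}(\hat x)\le\frac52\eta DZ=\varepsilon Z/20$. Theorem 1 now gives both claims about the gap. Bound (3.2) follows from (2.12), because $K^2\le O(1)\sqrt{LD^2/\varepsilon}$.

The first part of (3.3) follows from (1.2) and Jensen's inequality. For the second, note that
$$\overline{ub}-\underline{lb}\le\mathrm{gap}(\hat x)+D\|\bar G-g(\hat x)\|_*.$$
The conjugate function $\frac12\|\cdot\|_*^2$ has a $\kappa$-Lipschitz gradient. Adding the independent errors one at a time therefore gives $\mathbb E\|\bar G-g(\hat x)\|_*^2\le\kappa\sigma^2/N'$. □

*Remark 2* Under (2.3) one may run the method with $L_0=0$ and $M=\sigma=2M_*$ instead. The same conclusions hold, and for $\varepsilon\le M_*D$ the cost is $O(1)\kappa K(K+\Omega)M_*^2D^2/\varepsilon^2$. Then $L$ enters only through its logarithm. This is useful when $F$ is piecewise linear and smoothness comes only from taking the expectation.

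*Remark 3* Let $X=\mathbb R^n$, and suppose that $f$ has a minimizer within distance $D$ of $y_0$. The first proximal point is also within distance $D$ of $y_0$, so Theorem 1 still holds. Taking $\|x-\hat x\|\le D$ in the last proof gives $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon/D$ at the cost (3.2).

## 4 Lower complexity bounds

A *method* is any procedure, possibly randomized, that makes at most $N$ adaptive oracle calls in $X$ and returns a point $\hat x\in X$. We call a problem *admissible* if $F(\cdot,\xi)$ is convex with gradient $G(\cdot,\xi)$, the gradient of $f$ is $L$-Lipschitz, and both (2.1) and (2.3) hold with $M_*=\sigma$. The two feasible sets below have diameter at most 2.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $K=\ln(L/\varepsilon)\ge C$ and $n\ge(L/\varepsilon)^5$. Consider either of two cases.*

(i) *The norm is $\|\cdot\|_2$, the set $X$ is its unit ball, $\varepsilon\le\sigma/C$, and*
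$$N\le\frac{\sigma^2}{C\varepsilon^2}\cdot\frac{K^2}{\ln^2K}.$$

(ii) *The norm is $\|\cdot\|_1$, $X=\{x:\ \sum_ix_i\le1,\ 0\le x_i\le n^{-1/2}\}$, $K\ge C\ln\ln n$, $\varepsilon\le\sigma/(C\ln\ln n)$, and*
$$N\le\frac{\sigma^2}{C\varepsilon^2}\cdot\frac{K^2\ln n}{(\ln\ln n)^4}.$$

*Then for every method there is an admissible problem on which*
$$\mathrm{Prob}\{\mathrm{Opt}-\mathrm{lb}(\hat x)>\varepsilon\}\ge1/2.$$
*In case* (i), *if calls and output may lie anywhere in $\mathbb R^n$, there is an admissible problem on $\mathbb R^n$, with a minimizer in the unit ball, on which $\mathrm{Prob}\{\|\nabla f(\hat x)\|_2>\varepsilon\}\ge1/2$.*

Since $\mathrm{gap}(\hat x)\ge\mathrm{Opt}-\mathrm{lb}(\hat x)$, these bounds apply to the gap as well. For fixed $L$ and $\sigma$, the best dimension-free accuracy of a Euclidean one-point certificate is therefore, up to constant factors, between
$$\frac{\ln N}{\sqrt N\,\ln\ln N}\qquad\text{and}\qquad\frac{\ln N}{\sqrt N}.$$

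The idea of the construction is as follows. In the classical hard instances [17,19], each call reveals one affine piece with a new orthogonal slope. A method can obtain a small subgradient by making several known pieces active together. We prevent this by covering every short convex combination of old pieces with a slightly higher piece, which contains a new direction. The height of the cover decreases exponentially in the $\ell_1$ norm of the covered slope.

At the resolution allowed by $L$, a short slope then escapes covering only if its $\ell_1$ norm is of order $K/\ln K$. With $T$ known directions, such a slope has Euclidean norm at least of order $K/(\sqrt T\ln K)$. The heights are random, so that a method cannot aim at a tie with a piece it has not seen. We combine this construction with known devices: random directions [17,20], smoothing by infimal convolution [12], and an oracle that is informative only with small probability [3].

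## Appendix

### Proof of Proposition 2

Put $\psi(x)=\frac\lambda2\|x-y\|^2$, $\Delta_t=G_t-g(x_t)$, $d_t=\|u_t-u_{t-1}\|$ and
$$h_t(x)=\sum_{i\le t}i\,[f(x_i)+G_i^T(x-x_i)]+(A_t+B)\psi(x).$$
The function $h_t$ is minimized on $X$ at $u_t$, and is strongly convex with modulus $\mu_t=(A_t+B)\lambda/\kappa$. Since $A_{t-1}+1\ge7t^2/16$,
$$\mu_{t-1}-2L_0\ge7t^2\lambda/(16\kappa).\tag{A.1}$$
Using (2.2), convexity and the identity $v_t-x_t=t(u_t-u_{t-1})/A_t$, we get
$$\begin{aligned}
A_t\varphi(v_t)-A_{t-1}\varphi(v_{t-1})&\le t[f(x_t)+g(x_t)^T(u_t-x_t)+\psi(u_t)]+L_0d_t^2+Mtd_t,\\
h_t(u_t)-h_{t-1}(u_{t-1})&\ge t[f(x_t)+G_t^T(u_t-x_t)+\psi(u_t)]+\tfrac12\mu_{t-1}d_t^2,\\
h_t(p)-h_{t-1}(p)&\le t\varphi(p)+t\Delta_t^T(p-x_t).
\end{aligned}$$
Let $\mathcal E_t=A_t[\varphi(v_t)-\varphi(p)]+h_t(p)-h_t(u_t)$. Combine the three inequalities, use (A.1), and maximize over $d_t$. The result is
$$\mathcal E_t\le\mathcal E_{t-1}+t\Delta_t^T(p-u_{t-1})+\frac{8\kappa}{7\lambda}(M+\|\Delta_t\|_*)^2.\tag{A.2}$$
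Here $\mathcal E_0=Ba^2/(2\lambda)$ and $\mathcal E_m\ge m^2\zeta/2$. Taking expectations proves (2.9).

For (2.10) we use a weighted exponential moment, as in [15]. Let $Y_t=\lambda\mathcal E_t/(\kappa\bar\sigma^2)$, and write (A.2) as $Y_t\le Y_{t-1}+I_t+J_t$. The term $I_t$ has conditional mean zero. From $\mathcal E_{t-1}\ge\frac12\mu_{t-1}\|p-u_{t-1}\|^2$ and (A.1),
$$I_t^2\le\tfrac{32}7\,Y_{t-1}\|\Delta_t\|_*^2/\sigma^2.$$
If $\mathbb EI=0$ and $\mathbb E\exp\{I^2/s^2\}\le\mathrm e$, then $\mathbb E\,\mathrm e^{\theta I}\le\exp\{3\theta^2s^2/4\}$ for $\theta\ge0$ [13, (5.18)]. Also, (A2) and Jensen's inequality give $\mathbb E_{|t-1}\mathrm e^{\theta J_t}\le\mathrm e^{8\theta/7}$ for $0\le\theta\le7/8$. Here $\mathbb E_{|t-1}$ is the expectation given $\xi_1,\dots,\xi_{t-1}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{|t-1}\mathrm e^{\theta Y_t}\le\exp\{(\theta+7\theta^2)Y_{t-1}+8\theta/7\},\qquad0\le\theta\le7/16.$$
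The numbers $\theta_t=1/(7(m+t))$ satisfy $\theta_t+7\theta_t^2\le\theta_{t-1}$. Iterating gives $\mathbb E\exp\{(Y_m-2Y_0)/(14m)\}\le\mathrm e^{8/49}$. Thus (2.10) holds with $\Gamma=\max\{Y_m-2Y_0,0\}/(14m)$, and $\mathbb E\,\mathrm e^\Gamma\le1+\mathrm e^{8/49}\le\mathrm e$. □

### Preparing to prove Theorem 3

For $r\ge1$, define the norm
$$\nu_r(g)=\min_{g=g'+g''}\big(\|g'\|_1+r\|g''\|_2\big)=\max\{g^Tv:\ \|v\|_\infty\le1,\ \|v\|_2\le r\}.$$
Note that $\nu_1=\|\cdot\|_2$. Let $C_0$ be a large absolute constant, and let $H\ge\max\{2,C_0\ln(rH)\}$. Put
$$T=\Big\lfloor\Big(\frac{rH}{C_0\ln(rH)}\Big)^2\Big\rfloor,\qquad\chi=132\,(1+\ln(2r^2)),\qquad h=\frac1{100T^2H\chi},$$
$$\Theta=3+\chi\ln(6/h^2),\qquad\delta=\mathrm e^{-H},\qquad\rho=\frac{\delta h}{5T}.$$
Since $\ln(6/h^2)\le O(1)\ln(rH)$, we can fix $C_0$ so that
$$\min\{1,r/\sqrt T\}\,H/(4\Theta)\ge1/\chi.\tag{A.3}$$

**Lemma 1** *There are independent random variables $c_1,\dots,c_T$ and convex functions $0=\Phi_0\le\Phi_1\le\dots\le\Phi_T$ on $\mathbb R^T$, where $\Phi_t(z)$ depends only on $z_1,\dots,z_t$ and $c_1,\dots,c_t$, such that the following hold.*

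(a) *We have $\Phi_T(0)\le2T$ and $\Phi_T(-2,\dots,-2)=0$. All subgradients of the functions $\Phi_t$ lie in $\mathcal G=\{g\in[0,1]^T:\nu_r(g)\le3\}$.*

(b) *Fix $t\ge1$, the values $c_1,\dots,c_{t-1}$, and a point $z$ with $z_t=\dots=z_T=0$. With probability at least $1-1/(10T)$, every $z'$ with $\|z'-z\|_\infty\le\rho$ satisfies*
$$\Phi_T(z')=\Phi_t(z')\qquad\text{and}\qquad\nu_r(g)\ge1/\chi\ \text{ for all }g\in\partial\Phi_t(z').$$

*Proof* **Construction.** Let
$$\vartheta(s)=(s+r^{-2})\ln(1+r^2s)-s,$$
so that $\vartheta(0)=\vartheta'(0)=0$ and $\vartheta''(s)=1/(s+r^{-2})$. For an affine function $\ell$ with slope $g\in[0,1]^T$, put
$$S(g)=\sum_i\vartheta(g_i),\qquad U(\ell)=\Theta\|g\|_1+20H\,S(g).$$
Let $c_t$ be uniform on $[2-\frac{2t-1}{2T},\,2-\frac{t-1}T]$. Then $c_t\in[1,2]$ and
$$c_{t+1}+h\le\mathrm e^{-\chi h}c_t.\tag{A.4}$$
Define compact sets of affine functions by $\mathcal C_0=\{0\}$ and
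$$\mathcal N_t=\{z\mapsto\ell(z)+z_t+c_t\mathrm e^{-U(\ell)}-\delta:\ \ell\in\mathcal C_{t-1},\ U(\ell)\le2H\},\qquad\mathcal C_t=\mathrm{conv}(\mathcal C_{t-1}\cup\mathcal N_t).$$
Let $\Phi_t=\max_{\ell\in\mathcal C_t}\ell$. Its subgradients at a point are the slopes of the maximizing functions.

**Proof of (a).** By induction, every $\ell\in\mathcal C_t$ has a slope $g\in[0,1]^T$ supported on the first $t$ coordinates, and $\ell(0)\le2\|g\|_1$. This gives the two claims on the values of $\Phi_T$.

Next, $\vartheta(s)\ge\frac14\min\{r^2s^2,s\}$. If $U(\ell)\le2H$, then $S(g)\le1/10$. Splitting the coordinates of $g$ at the level $r^{-2}$ gives $\nu_r(g)\le0.4+\sqrt{0.4}\le2$. So the slopes in every $\mathcal N_t$, and hence in every $\mathcal C_t$, belong to $\mathcal G$.

**Slopes with large potential.** We claim that, for $\ell\in\mathcal C_T$ with slope $g$,
$$U(\ell)\ge H/2\quad\Longrightarrow\quad\nu_r(g)\ge1/\chi.\tag{A.5}$$
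If $\|g\|_1\ge H/(4\Theta)$, use (A.3) and the vector $v$ whose entries all equal $\min\{1,r/\sqrt T\}$. Otherwise $S(g)\ge1/80$. An optimal splitting of $g$ can be taken with $g',g''\ge0$, and then
$$S(g)\le\tfrac12r^2\|g''\|_2^2+\ln(1+r^2)\|g'\|_1\le\chi\,\nu_r(g)/80.$$
This proves (A.5).

**Regular indices.** Fix $z$ with $z_t=0$, and put
$$e_t(c)=\max\Big\{\delta,\ \max_{\ell\in\mathcal C_{t-1}}\big[\ell(z)+c\,\mathrm e^{-U(\ell)}\big]-\Phi_{t-1}(z)\Big\}.$$
Call $t$ *regular* if $e_t(c_t+h)\le2e_t(c_t)$. On $[1,3]$, the function $e_t$ is nondecreasing with values in $[\delta,3]$. Hence
$$\int_1^2\ln\frac{e_t(c+h)}{e_t(c)}\,dc\le2Hh.$$
It follows that $t$ fails to be regular with probability at most $6THh\le1/(10T)$.

Define the *depth* of $\ell$ by $d(\ell)=\Phi_t(z)+\delta-\ell(z)$. The main step is to show that, if $t$ is regular, then
$$d(\ell')\ge\mathrm e^{-\chi h}c_t\,\mathrm e^{-U(\ell')}\qquad\text{for all }\ell'\in\mathcal C_t.\tag{A.6}$$

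**Proof of (A.6).** Write $c=c_t$ and $\bar e=e_t(c)$. If $U(\ell)>2H$, then $c\,\mathrm e^{-U(\ell)}\le\delta$. Therefore $\Phi_t(z)+\delta=\Phi_{t-1}(z)+\bar e$, and every $\ell\in\mathcal C_{t-1}$ satisfies
$$d(\ell)\ge\bar e,\qquad\beta(\ell):=d(\ell)-c\,\mathrm e^{-U(\ell)}\ge0.\tag{A.7}$$
Regularity gives $h\,\mathrm e^{-U(\ell)}\le\beta(\ell)+\bar e$ for these $\ell$. Consequently
$$d(\ell)\le(3/h)\,(\beta(\ell)+\bar e).\tag{A.8}$$

Represent $\ell'\in\mathcal C_t$ as a convex combination of some $\ell_0\in\mathcal C_{t-1}$, with weight $1-s$, and of the members of $\mathcal N_t$ generated by $\ell_1,\ell_2,\ldots\in\mathcal C_{t-1}$, with weights $s_j$ summing to $s$. Put $\ell=(1-s)\ell_0+\sum_js_j\ell_j$. Then
$$d':=d(\ell')=(1-s)d(\ell_0)+\sum_js_j(\beta(\ell_j)+\delta)\ge\delta,$$
$$U(\ell')=U(\ell)+\Theta s+20H\vartheta(s).$$
With $q_*=\ln(c/d')$, we must show that $U(\ell')\ge q_*-\chi h$.

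If $s\ge1/2$, then $\vartheta(s)\ge1/10$, and so $U(\ell')\ge2H\ge q_*$. The claim is also clear if $U(\ell)\ge q_*$. Assume from now on that $s<1/2$ and $U(\ell)<q_*$. Then $\bar e\le d(\ell_0)\le2d'$.

Let $\tau_0\le s$ be the total weight of the $\ell_j$, $j\ge1$, with $U(\ell_j)<q_*$. Write $\ell=(1-\tau_0)\hat\ell+\tau_0\check\ell$, where $\check\ell$ is the weighted average of these functions and $\hat\ell$ is that of the others, including $\ell_0$. Each remaining $\ell_j$, $j\ge1$, satisfies $d(\ell_j)\le\beta(\ell_j)+d'$. Hence
$$d(\hat\ell)\le\frac{1+s}{1-s}\,d'.$$
By (A.7), this implies $U(\hat\ell)\ge q_*-3s$. If $\tau_0=0$ we are done, because $\Theta\ge3$.

Let $\tau_0>0$. By (A.8),
$$d(\check\ell)\le(3/h)\,(d'/\tau_0+2d')\le6d'/(h\tau_0).$$
The same bound holds for $d(\hat\ell)$, and thus along the segment between $\hat\ell$ and $\check\ell$. Put
$$q(\tau)=U\big((1-\tau)\hat\ell+\tau\check\ell\big),\qquad\omega=\ln\frac6{h\tau_0}.$$
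By (A.7), $q\ge q_*-\omega$ on $[0,1]$. The function $q$ is convex, with $q(\tau_0)\le q_*$ and $q(1)\le q_*$. So its values on $[1/2,1]$ lie in $[q_*-\omega,q_*]$.

It follows that $q'(3/4)\ge-4\omega$. The second difference at the points $3/4$, $7/8$, $1$ shows that $q''(\tau_1)\le128\omega$ for some $\tau_1\in[3/4,1]$.

The slope $g(\tau)$ along the segment is affine in $\tau$ and stays in $[0,1]^T$. For $\tau\le\tau_1$ this gives
$$g_i(\tau)+r^{-2}\ge\max\{\tau,1/(2r^2)\}\,\big(g_i(\tau_1)+r^{-2}\big).$$
By the formula for $\vartheta''$, we get $q''(\tau)\le128\omega/\max\{\tau,1/(2r^2)\}$. Integrating yields $q'\ge-\chi\omega$ on $[0,3/4]$. Therefore
$$U(\ell)=q(\tau_0)\ge q_*-3s-\chi\tau_0\omega.$$
Finally,
$$\tau_0\omega=\tau_0\ln(6/h^2)+\tau_0\ln(h/\tau_0)\le s\ln(6/h^2)+h.$$
Thus $U(\ell)+\Theta s\ge q_*-\chi h$, which proves (A.6).

**Proof of (b).** Suppose that $t$ is regular and $z_t=\dots=z_T=0$. If $t<T$, then (A.4) and (A.6) give
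$$d(\ell)\ge(c_{t+1}+h)\,\mathrm e^{-U(\ell)},\qquad\ell\in\mathcal C_t.$$
This has two consequences. First, $e_{t+1}(c_{t+1}+h)=\delta$, so $t+1$ is regular. Second, since $d(\ell)\ge\delta$, every member of $\mathcal N_{t+1}$ is at most $\Phi_t(z)-\delta h/2$ at $z$. In particular, $\Phi_{t+1}(z)=\Phi_t(z)$.

By induction, the same bound holds for all members of $\mathcal N_{t+1},\dots,\mathcal N_T$. By (A.6), every $\ell\in\mathcal C_t$ with $U(\ell)\le H-1$ has $d(\ell)\ge2\delta$, so it also obeys this bound.

Passing from $z$ to $z'$ changes each member of $\mathcal C_T$ by at most $T\rho=\delta h/5$. Hence $\Phi_T(z')=\Phi_t(z')$, and every maximizer in $\mathcal C_t$ at $z'$ has $U>H-1\ge H/2$. It remains to apply (A.5). □

For the simplex we use the following theorem of Montgomery-Smith [16]. There is an absolute constant $C_1\ge1$ such that, for independent random signs $\epsilon_i$, every $g\ne0$ and every $r\ge1$,
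$$\mathrm{Prob}\Big\{\sum_i\epsilon_ig_i>\nu_r(g)\Big\}\le\mathrm e^{-r^2/2},\qquad\mathrm{Prob}\Big\{\sum_i\epsilon_ig_i>\frac{\nu_r(g)}{C_1}\Big\}\ge\frac{\mathrm e^{-C_1r^2}}{C_1}.\tag{A.9}$$
Put $b=3\sqrt{8C_1}+2$ and $\gamma=1/(4C_1\chi)$.

**Lemma 2** *Let $n$ be large enough, $r^2=\ln n/(4C_1)$ and $T\le\ln^3n$. Let $W$ be an $n\times T$ matrix of independent random signs. With probability at least $0.9$, the following hold for all $g\in\mathcal G$.*

- *At most $n^{1/4}$ entries of $Wg$ have absolute value at least $b$.*
- *If $\nu_r(g)\ge1/\chi$, then at least $\sqrt n$ entries of $Wg$ are at most $-2\gamma$.*

*Proof* Take a $\gamma$-net of $\mathcal G$ in the $\ell_1$ norm, with at most $(1+T/\gamma)^T\le\exp(\ln^4n)$ points. Moving to the nearest net point changes $\nu_r(g)$, and each entry of $Wg$, by at most $\gamma$.

Let $g$ be a net point. Since $\nu_{\sqrt{2\ln n}}(g)\le\sqrt{8C_1}\,\nu_r(g)\le b-2$, each entry of $Wg$ exceeds $b-2$ in absolute value with probability at most $2/n$. If $\nu_r(g)\ge3/(4\chi)$, each entry is below $-3\gamma$ with probability at least $n^{-1/4}/C_1$.

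The entries are independent. By Chernoff's bound, each of the two required counts fails with probability at most $\exp(-n^{1/4})$. A union bound over the net completes the proof. □

### Proof of Theorem 3

Take $H=K/2$. Let $r=1$ in case (i), and $r^2=\ln n/(4C_1)$ in case (ii). Put
$$R=2T/\gamma,\qquad\alpha=2\varepsilon/\gamma.$$
If $C$ is large, then $n$ is large, Lemma 1 applies, $T\le\ln^3n$, and
$$\frac{24RT}{\gamma\rho}\le\mathrm e^H(rH)^{O(1)}\le\mathrm e^{2H}=\frac L\varepsilon\le n^{1/5}.\tag{A.10}$$

In each case we choose a random matrix $W$ with independent columns $w_1,\dots,w_T$, independent of the $c_t$. We then construct nonnegative convex functions $f_1\le\dots\le f_T$, where $f_t$ depends only on $(w_s,c_s)_{s\le t}$. Put
$$z^t(x)=R\,(w_1^Tx,\dots,w_{t-1}^Tx,0,\dots,0).$$
Call $x$ *$t$-typical* if the conclusion of Lemma 1(b) holds at $z^t(x)$ and $R|w_s^Tx|\le\rho/3$ for all $s\ge t$. We verify two properties.

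- **(P1)** On $X$, the gradient of $f_T$ is $L$-Lipschitz and has norm at most $b\alpha$. Also, $f_T(0)\le\gamma\alpha$.
- **(P2)** At a $t$-typical $x\in X$, the functions $f_T$ and $f_t$ have the same value and gradient, and $\min_{y\in X}\nabla f_T(x)^Ty\le-2\gamma\alpha$.

In case (ii), property (P2) is claimed only when the conclusion of Lemma 2 holds.

**Case (i).** Let the $w_t$ have disjoint supports of size $k=\lfloor n/T\rfloor$, with independent entries $\pm k^{-1/2}$. Put $\mu=\rho/(12R)$ and
$$\bar f_t(y)=\max\{R^{-1}\Phi_t(RW^Ty),\ 4(\|y\|_2-2)\},$$
$$f_t(x)=\alpha\min_y\Big\{\bar f_t(y)+\frac{\|x-y\|_2^2}{2\mu}\Big\}.$$
The function $\bar f_t$ is 4-Lipschitz. So the minimizer $y$ satisfies $\|x-y\|_2\le4\mu$ and $\nabla f_t(x)\in\alpha\,\partial\bar f_t(y)$. The gradient of $f_t$ is Lipschitz with constant $\alpha/\mu\le L$. With Lemma 1(a), this gives (P1), in fact on all of $\mathbb R^n$.

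If $x\in\mathbb R^n$ is $t$-typical, then $\|RW^Ty-z^t(x)\|_\infty\le\rho$. Hence $\bar f_T(y)=\bar f_t(y)$, and so $f_T(x)=f_t(x)$. Since $f_T\ge f_t$, the gradients also agree.

If moreover $x\in X$, the second term of $\bar f_t$ is inactive at $y$. Then $\nabla f_t(x)=\alpha Wg$ with $\|g\|_2\ge1/\chi\ge4\gamma$. This proves (P2).

**Case (ii).** Take $W$ as in Lemma 2, and let $\mu=\rho/3$. Put $\Phi_t^\mu(z)=\min_{z'}\{\Phi_t(z')+\|z-z'\|_2^2/(2\mu)\}$ and
$$f_t(x)=\alpha\min_{\|y\|_\infty\le2/\sqrt n}\big\{R^{-1}\Phi_t^\mu(RW^Ty)+b\|x-y\|_1\big\}.$$
Let $\|x\|_\infty<2/\sqrt n$, let $y$ be a minimizer, and put $g=\nabla\Phi_t^\mu(RW^Ty)\in\partial\Phi_t(RW^Ty-\mu g)$.

If $\alpha\pi\in\partial f_t(x)$, then $\pi$ is a subgradient of $b\|\cdot\|_1$ at $x-y$, and $\pi-Wg$ is normal to the box at $y$. Coordinatewise, these conditions force $\pi$ to be $Wg$ with its entries clipped to $[-b,b]$. They also give $y_i=x_i$ whenever $|(Wg)_i|<b$. In particular, $f_t$ is differentiable at $x$.

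Let $x',y',g',\pi'$ be a second such collection. Monotonicity of subdifferentials and cocoercivity of $\nabla\Phi_t^\mu$ give
$$(\pi-\pi')^T(x-x')\ge(g-g')^TW^T(y-y')\ge\frac\mu R\|g-g'\|_2^2\ge\frac\mu{RT}\|\pi-\pi'\|_\infty^2.$$
So $\nabla f_t$ is Lipschitz with constant $\alpha RT/\mu\le L$, and (P1) follows.

Now let $x\in X$ be $t$-typical. By Lemma 2 and (A.10),
$$\|x-y\|_1\le4n^{-1/4}\le\rho/(3R).$$
Thus $RW^Ty-\mu g$ is within $\rho$ of $z^t(x)$ in the $\ell_\infty$ norm. As in case (i), the functions $f_T$ and $f_t$ have the same value and gradient at $x$, and $\nu_r(g)\ge1/\chi$.

By Lemma 2, at least $\sqrt n$ entries of $\pi$ are at most $-2\gamma$. The uniform distribution on these coordinates belongs to $X$. This proves (P2).

**The oracle.** Let $f=f_T$ and $p=(b\alpha/\sigma)^2$. The assumption on $\varepsilon$ ensures that $p\le1$. Let $\xi$ be a Bernoulli variable with mean $p$, and put $F(x,\xi)=\xi f(x)/p$. By (P1), this problem is admissible.

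For large $C$, the assumed bound on $N$ implies $N\le T/(10p)$, because
$$\frac Tp\ge\frac{\sigma^2r^2H^2}{O(1)\,\varepsilon^2\chi^2\ln^2(rH)}.$$
Call an oracle call *informative* if $\xi=1$. By Markov's inequality, with probability at least $0.9$ there are fewer than $T$ informative calls.

Fix the Bernoulli sequence in this event, and fix the internal randomness of the method. Consider an auxiliary run in which the $t$-th informative call is answered with $f_t$ in place of $f$. Let $x^1,x^2,\dots$ be the informative query points of this run, followed by its output.

The point $x^t$ depends only on $(w_s,c_s)_{s<t}$. By Lemma 1(b), with probability at least $0.9$ its conclusion holds at all the points $z^t(x^t)$. For $s\ge t$, Hoeffding's inequality and (A.10) give
$$\mathrm{Prob}\{R|w_s^Tx^t|>\rho/3\}\le2\exp(-n^{1/10}/18).\tag{A.11}$$
Here we used only $\|x^t\|_2\le10$ in case (i), and $\|x^t\|_2^2\le n^{-1/2}$ in case (ii). These probabilities sum to at most $0.1$.

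Allowing also for the failure of Lemma 2, we find that with total probability at least $0.6$ every $x^t$ is $t$-typical and (P2) applies. In this event, induction shows that the true run coincides with the auxiliary run. By convexity, (P1) and (P2),
$$\mathrm{lb}(\hat x)\le f(0)+\min_{y\in X}\nabla f(\hat x)^Ty\le-\gamma\alpha=-2\varepsilon,$$
whereas $\mathrm{Opt}\ge0$. Averaging over $W$ and $c_1,\dots,c_T$ yields a fixed problem with the required property.

**The unconstrained case.** Use the functions of case (i). By Lemma 1(a), $f$ vanishes at $-2R^{-1}\sum_tw_t$, which lies in the unit ball.

If $\|x\|_2>10$, only the second term of $\bar f_t$ is active at $y$. All the $f_t$ then agree near $x$ and have gradient of norm $4\alpha$. Since (A.11) covers the remaining queries, the comparison of the two runs still holds.

It remains to show that $\|\nabla f(x)\|_2\ge\gamma\alpha=2\varepsilon$ at every $t$-typical $x$. Write
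$$\nabla f(x)/\alpha=(1-\theta)Wg+4\theta y/\|y\|_2,$$
where $g\in\partial\Phi_t(RW^Ty)$, $\|g\|_2\ge4\gamma$ and $\theta\in[0,1]$. If $\theta=0$, the claim is clear.

If $\theta>0$, then $\|y\|_2\ge2$. Convexity gives $(Wg)^Ty\ge-\Phi_t(0)/R\ge-\gamma$. So the component of $\nabla f(x)/\alpha$ along $y$ is at least $4\theta-\gamma/2$. If this vector had norm below $\gamma$, we would get $4\theta<3\gamma/2$, and then $(1-\theta)\|g\|_2<5\gamma/2$. This contradicts $\|g\|_2\ge4\gamma$. □

## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS (2018)
2. Areces, F., Duchi, J., Sommers, M.: Finding a stationary point of a stochastic convex problem. arXiv:2607.06883 (2026)
3. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Math. Program. **199** (2023)
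4. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115** (1994)
5. Davis, D., Drusvyatskiy, D.: Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556 (2018)
6. Diakonikolas, J., Guzmán, C.: Complementary composite minimization, small gradients in general norms, and applications. Math. Program. **208** (2024)
7. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47** (1974)
8. Feldman, V., Koren, T., Talwar, K.: Private stochastic convex optimization: optimal rates in linear time. STOC (2020)
9. Foster, D.J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., Woodworth, B.: The complexity of making the gradient small in stochastic convex optimization. COLT (2019)
10. Ghadimi, S., Lan, G.: Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: a generic algorithmic framework. SIAM J. Optim. **22** (2012)
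11. Guigues, V., Juditsky, A., Nemirovski, A.: Non-asymptotic confidence bounds for the optimal value of a stochastic program. Optim. Methods Softw. **32** (2017)
12. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31** (2015)
13. Lan, G., Nemirovski, A., Shapiro, A.: Validation analysis of mirror descent stochastic approximation method. Math. Program. **134** (2012)
14. Lan, G., Ouyang, Y., Zhang, Z.: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023)
15. Liu, Z., Nguyen, T.D., Nguyen, T.H., Ene, A., Nguyen, H.L.: High probability convergence of stochastic gradient methods. ICML (2023)
16. Montgomery-Smith, S.J.: The distribution of Rademacher sums. Proc. Amer. Math. Soc. **109** (1990)
17. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10** (1994)
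18. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. **19** (2009)
19. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
20. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
21. Xiao, L.: Dual averaging methods for regularized stochastic learning and online optimization. J. Mach. Learn. Res. **11** (2010)
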